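# Exact Phase Margin of a Neural-adaptive Attitude Filter on SO(3) with Radial Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attitude filter that learns its gain should keep the convergence it had without learning. The neural-adaptive stochastic filter of Hashim, Abouheaf, and Vamvoudakis builds a weight matrix from outer products of its activations, and its correction gain may contain a rotation. With a radial activation and no learning, every rotation below $90^\circ$ is tolerated. This paper determines how much of that margin survives learning, for the continuous-time filter with three neurons, a scalar adaptation gain, and exact vector measurements. For radial activations, including the linear one, the noise-free filter converges almost globally for all motions and adaptation parameters if and only if the angle is at most $\alpha_\star\approx63.76^\circ$, where $\alpha_\star+\tan\alpha_\star=\pi$. Up to this angle, the long-run mean error under uniformly nondegenerate gyroscope noise is at most proportional to the noise covariance. Between $\alpha_\star$ and $90^\circ$, suitable parameters and motions create an attractor near the $180^\circ$ errors that captures an open set of initial estimates. This failure also occurs for the componentwise hyperbolic tangent, for which convergence is proved up to $36^\circ$. The constant comes from a sharp inequality for increasing paths of $3\times3$ matrices.

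## I. Introduction

Autonomous vehicles obtain their orientation (attitude) by combining gyroscope readings with measurements of known directions. The directions alone determine the attitude algebraically [2], while Kalman-type filters [3] use both sources. Nonlinear filters on $\mathbb{SO}(3)$ offer a simpler structure with almost global guarantees [4], [5]. They have been extended to stochastic gyroscope models [6] and, recently, to scalar measurements [7].

Hashim, Abouheaf, and Vamvoudakis [1] added a neural weight matrix to this structure, and the same weight law appears in the controller of [8]. The analysis in [1] admits any correction gain $\Gamma_c$ with $\Gamma_c^\top\Gamma_c$ positive definite, and its rate constant depends only on that product. Neither changes if the correction is rotated, as happens when it is applied in a misaligned frame. The largest tolerable rotation is a multivariable phase margin, analogous to the $60^\circ$ guaranteed for linear quadratic regulators [9]. It is natural to ask what this margin is for the neural-adaptive filter, and whether learning reduces it.

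The weight law is a leaky form of the outer-product law of passivity-based adaptive control [10]. The classical proof for that law needs a symmetric positive definite input gain. Barkana, Teixeira, and Hsu [11], the closest earlier work known to us, relaxed this to diagonalizability with real positive eigenvalues. A rotation through any angle in $(0,\pi)$ violates that condition. Adaptation is also known to cause instability [12] and bursting [13], and a stability criterion is available for slow adaptation [14]. These results do not give a margin valid at every adaptation speed, and we know of no exact margin of this kind for the outer-product law.

The contributions, for three neurons, a scalar adaptation gain, and exact vector measurements, are as follows:

1. The outer-product law followed by a rotation is shown to be passive exactly up to the angle $\alpha_\star$.
2. For radial activations and $\Gamma_c+\Gamma_c^\top\succ0$, a necessary and sufficient condition is given for noise-free almost global convergence under all motions and adaptation parameters. A mean error bound under uniformly nondegenerate gyroscope noise accompanies it.
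3. When the condition fails, an attracting periodic orbit is constructed near the half-turn errors, for every smooth odd activation with identity derivative at zero.

Section II collects notation, and Section III formulates the problem. Section IV contains the main results. Section V gives examples, and Section VI concludes.

## II. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbf e_3=[0,0,1]^\top$. We write $\operatorname{sym}(A)=\frac12(A+A^\top)$, $[A,B]=AB-BA$, and $[a]_\times b=a\times b$. The relation $A\succeq0$ ($A\succ0$) means that $A$ is symmetric positive semidefinite (definite). The letter $K$ denotes positive constants that may change between lines.

For a rotation $R\in\mathbb{SO}(3)$ through $\theta\in[0,\pi]$ about a unit axis $u$, define
$$
\|R\|_{\rm I}=\tfrac14{\rm Tr}\{\mathbf I_3-R\}=\sin^2\tfrac\theta2,\qquad
\boldsymbol\Upsilon(R)=\mathbf{vex}\big(\tfrac12(R-R^\top)\big)=u\sin\theta ,
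$$
where $\mathbf{vex}$ inverts $[\cdot]_\times$. The matrix $M_\alpha$ is a rotation through $\alpha$ about an arbitrary fixed axis. Finally, $\alpha_\star\approx1.1128$ rad is the unique root in $(0,\pi/2)$ of
$$
\alpha+\tan\alpha=\pi .
$$

## III. Problem Formulation

### A. Measurements and Dynamics

The attitude obeys $\dot R=R[\Omega]_\times$. A *motion* is a bounded, piecewise continuous, deterministic angular velocity $\Omega(t)$. No common bound is imposed on different motions.

The gyroscope supplies $\Omega_m\,dt=\Omega\,dt+\mathcal Q\,d\beta$, where $\beta$ is a standard Brownian motion and $\mathcal Q(t)$ is bounded, deterministic, and symmetric. Equations on $\mathbb{SO}(3)$ are read in the Stratonovich sense. As in [1, Theorem 1], the vector measurements are exact. Hence the error $\tilde R=R^\top\hat R$ of the estimate $\hat R$ is available to the filter. Put $r=\|\tilde R\|_{\rm I}$ and $\boldsymbol\Upsilon=\boldsymbol\Upsilon(\tilde R)$, so that $\|\boldsymbol\Upsilon\|^2=4r(1-r)$.

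### B. Filter Structure and Error Dynamics

With three neurons and $\Gamma_\sigma=\gamma\mathbf I_3$, the filter of [1] is
$$
\begin{cases}
\dot{\hat R}=\hat R[\Omega_m-C]_\times\\[2pt]
\dot{\hat W}=\frac\gamma2\psi_2\,\varphi(\boldsymbol\Upsilon)\varphi(\boldsymbol\Upsilon)^\top-\nu\hat W,\qquad \hat W(0)=0\\[2pt]
C=\big(\Gamma_c^\top+\frac{\psi_2}{2\psi_1}G\hat W\big)\varphi(\boldsymbol\Upsilon).
\end{cases}\tag{1}
$$
Here $G=\Gamma_c^{-1}$, $\nu=k_\sigma\gamma$, $\psi_1=\frac12(1+r)e^r$, and $\psi_2=\frac12(2+r)e^r$. The adaptation parameters $\gamma$ and $k_\sigma$ are positive.

The *rotated gain* is $\Gamma_c=cM_\alpha^\top$ with $c>0$. It gives $G=M_\alpha/c$, so that $C$ is the correction for $\Gamma_c=c\mathbf I_3$ multiplied by $M_\alpha$.

The error satisfies $\dot{\tilde R}=\tilde R[\Omega_m-C]_\times-[\Omega]_\times\tilde R$. Let $\theta$ and $u$ be its angle and axis. Itô's formula gives
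$$
dr=\Big(-\tfrac12\boldsymbol\Upsilon^\top C+\tfrac{1-r}4{\rm Tr}\{\mathcal Q^2\}-\tfrac r4u^\top\mathcal Q^2u\Big)dt+\tfrac12\boldsymbol\Upsilon^\top\mathcal Q\,d\beta. \tag{2}
$$
For $\mathcal Q=0$ and $0<\theta<\pi$, the quaternion kinematics give
$$
\dot\theta=-u^\top C,\qquad \dot u=u\times\Omega+Y,\qquad
Y=-\tfrac12u\times C-\tfrac12\cot\tfrac\theta2\,(\mathbf I_3-uu^\top)C. \tag{3}
$$

**Definition 1.** The filter is *almost globally convergent* along a motion if, for $\mathcal Q=0$, one has $r(t)\to0$ for Haar-almost every $\hat R(0)$.

### C. Neural Network Structure

Throughout, the activation $\varphi:\mathbb R^3\to\mathbb R^3$ is smooth and odd, with $D\varphi(0)=\mathbf I_3$. It is *radial* if $\varphi(x)=f(\|x\|^2)x$ with $f$ smooth and positive. Examples are $x$ and $\tanh(\|x\|)x/\|x\|$. The componentwise hyperbolic tangent used in [1] is not radial.

For a radial activation, the filter with $\hat W\equiv0$ satisfies $\dot r=-\frac12f\,\boldsymbol\Upsilon^\top\Gamma_c\boldsymbol\Upsilon$. It therefore converges from every $r(0)<1$ when $\operatorname{sym}(\Gamma_c)\succ0$. For the rotated gain this means $\alpha<90^\circ$. The following quantity measures the effect of learning.

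**Definition 2.** Let $\mathcal S$ be the set of Lipschitz paths $S$ on $[0,1]$ of symmetric $3\times3$ matrices with $S(0)=0$, $\dot S\succeq0$, and ${\rm Tr}\{\dot S\}=1$ almost everywhere. The *adaptation index* of $G$ is
$$
m(G)=\min_{S\in\mathcal S}\mathcal J_G(S),\qquad \mathcal J_G(S)=\int_0^1{\rm Tr}\{GS\dot S\}\,dt .
$$

The set $\mathcal S$ is convex and compact under uniform convergence. Uniform convergence in $\mathcal S$ implies weak convergence of derivatives, so $\mathcal J_G$ is continuous and the minimum exists. The index is continuous, positively homogeneous, and superadditive. The paths $S=tuu^\top$ give $2m(G)\le u^\top Gu$ for all unit $u$. For $D\succ0$ one has $\mathcal J_D=\frac12{\rm Tr}\{DS(1)^2\}$, and the Cauchy–Schwarz inequality gives
$$
2m(D)\ge1/{\rm Tr}\{D^{-1}\}. \tag{4}
$$

**Lemma 1.** Let $\dot W=U-\nu W$ with $W(0)=0$, $\nu\ge0$, and $U(t)\succeq0$ locally bounded. Define
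$$
\Pi={\rm Tr}\{GWU\}-2m(G)\,{\rm Tr}\{W\}{\rm Tr}\{U\}.
$$
Then $\int_0^T\Pi\,dt\ge0$ for all $T\geq0$.

*Proof.* The path $S=e^{\nu t}W$ has $\dot S=e^{\nu t}U\succeq0$. Reparametrizing it by its trace and rescaling shows that
$$
j(t)=\int_0^t{\rm Tr}\{GS\dot S\}\,d\tau-m(G)\,{\rm Tr}\{S(t)\}^2\ge0 .
$$
Since $\Pi=e^{-2\nu t}\,dj/dt$, its integral is $e^{-2\nu T}j(T)+2\nu\int_0^Te^{-2\nu t}j\,dt\ge0$. ∎

## IV. Phase Margin of the Neural-adaptive Filter

### A. The Critical Angle

For paths confined to the plane normal to the rotation axis, the next theorem is a Dido-type isoperimetric inequality for the traceless part of $S$. The main task is to exclude extremals that leave this plane. Their equation is an isospectral flow of the type studied in [15].

**Theorem 1.** The index $m(M_\alpha)$ is positive for $0\le\alpha<\alpha_\star$, zero for $\alpha=\alpha_\star$, and negative for $\alpha_\star<\alpha\le\pi$.

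*Proof.* The index is invariant under orthogonal conjugation, so take the axis to be $\mathbf e_3$ and write $M=M_\alpha$.

Put $x=\tan\alpha_\star=\pi-\alpha_\star$, so that $\sin x=-x\cos x$. For $\dot S=uu^\top$ with $u=[\cos xt,-\sin xt,0]^\top$, one finds
$$
\begin{aligned}
\mathcal J_M&=\int_0^1(1-t)\cos(\alpha+xt)\cos(xt)\,dt\\
&=\frac{(x^2+\sin^2x)\cos\alpha-(x-\sin x\cos x)\sin\alpha}{4x^2}
=\frac{1+\cos^2x}{4x}(x\cos\alpha-\sin\alpha).
\end{aligned}
$$
This is negative for $\alpha>\alpha_\star$. By (4), $m(M_0)>0$. By continuity, it remains to exclude $m(M)=0$ for $0<\alpha<\alpha_\star$.

Suppose that $m(M)=0$ for such an angle. Let $S$ be a minimizer and $U=\dot S$.

*Optimality conditions.* The first variation of $\mathcal J_M$ is $\int_0^1{\rm Tr}\{\Lambda\,\delta U\}dt$, where
$$
\Lambda(t)=\operatorname{sym}\big(MS(t)+(S(1)-S(t))M\big).
$$
Since $\mathcal S$ is convex, $U(t)$ minimizes ${\rm Tr}\{\Lambda(t)U\}$ over positive semidefinite matrices of trace one for almost every $t$. Thus $\Lambda U=\lambda_1U$, where $\lambda_1\le\lambda_2\le\lambda_3$ are the eigenvalues of $\Lambda$. The definition of $\Lambda$ also gives
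$$
\dot\Lambda=[A,U],\qquad A=\sin\alpha\,[\mathbf e_3]_\times,\qquad \Lambda(1)=M\Lambda(0)M^\top. \tag{5}
$$
As $U$ commutes with $\Lambda$, every ${\rm Tr}\{\Lambda^k\}$ is constant, and so are the eigenvalues. Moreover, $\lambda_1=\int_0^1{\rm Tr}\{\Lambda U\}dt=2\mathcal J_M(S)=0$. Hence $\Lambda\succeq0$ and $\Lambda U=0$.

Partition the matrices as
$$
\Lambda=\begin{bmatrix}\Lambda'&p\\p^\top&w\end{bmatrix},\qquad U=\begin{bmatrix}U'&b\\b^\top&h\end{bmatrix}.
$$
By (5), $w$ and $a={\rm Tr}\{\Lambda'\}$ are constant. Evaluating them at $t=0$ gives $w=\int_0^1h\,dt$ and $a=(1-w)\cos\alpha$.

The equation $\Lambda U=0$ yields $wh=-p^\top b={\rm Tr}\{\Lambda'U'\}\le a(1-h)$. Integration gives $w^2\le(1-w)^2\cos\alpha$, so
$$
w\le\tfrac12,\qquad a\ge\tfrac12\cos\alpha. \tag{6}
$$
Put $\tau=\lambda_2+\lambda_3=a+w\ge\cos\alpha$ and $\Delta=\lambda_2\lambda_3$. Then $\Lambda^2-\tau\Lambda+\Delta\mathbf I_3=\Delta U$. Indeed, both sides vanish if $\Delta=0$, and otherwise $U$ is the projector onto $\ker\Lambda$. The $(3,3)$ entry reads
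$$
\|p\|^2=aw-\Delta(1-h). \tag{7}
$$

*Case 1: $w=0$.* Here $h=0$ and $p=b=0$, so $\Lambda'U'=0$ forces $\Lambda'=\cos\alpha\,(\mathbf I_2-U')$, of rank one. By (5), $\Lambda'$ rotates at the angular rate $-\tan\alpha$. The endpoint condition then requires $\alpha+\tan\alpha\in\pi\mathbb Z$. This is impossible for $0<\alpha<\alpha_\star$.

*Case 2: $w>0$ and $\lambda_2=\lambda_3$.* Here $\Lambda=\frac\tau2(\mathbf I_3-U)$, so $U$ rotates about $\mathbf e_3$ at the rate $-2\sin\alpha/\tau$. Thus $h\equiv w$ and $\|b\|^2=w(1-w)>0$. The endpoint condition requires $\alpha+2\sin\alpha/\tau\in2\pi\mathbb Z$. However, this number is positive and at most $\alpha+2\tan\alpha<2\pi$.

*Case 3: $w>0$ and $aw>\Delta$.* By (7), $p$ never vanishes and $\|p\|^2\ge awh$. Identifying the plane with $\mathbb C$, (5) gives $\dot p=i\sin\alpha\,b$ and $p(1)=e^{i\alpha}p(0)$. Therefore
$$
\frac d{dt}\arg p=-\frac{wh\sin\alpha}{\|p\|^2}\in\Big[-\frac{\sin\alpha}a,\,0\Big].
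$$
The total decrease of $\arg p$ must be at least $2\pi-\alpha$. By (6) it is at most $2\tan\alpha<2\pi-2\alpha$, a contradiction.

*Case 4: $w>0$, $aw\le\Delta$, and $\lambda_2<\lambda_3$.* The eigenvalues are now distinct. Choose a Lipschitz right-handed orthonormal eigenframe $v_1,v_2,v_3$, and put $n_j=\mathbf e_3^\top v_j$. Then $U=v_1v_1^\top$, $h=n_1^2$, and $w=\lambda_2n_2^2+\lambda_3n_3^2$.

Insert (5) into $v_k^\top\dot v_j=v_k^\top\dot\Lambda v_j/(\lambda_j-\lambda_k)$. This gives
$$
\dot n_1=\sin\alpha\Big(\frac1{\lambda_3}-\frac1{\lambda_2}\Big)n_2n_3,\qquad
\dot n_2=\frac{\sin\alpha}{\lambda_2}n_1n_3,\qquad
\dot n_3=-\frac{\sin\alpha}{\lambda_3}n_1n_2 .
$$
If $n_1=0$ at some time, then (7) gives $p=0$ there, so $\mathbf e_3$ is an eigenvector. The vector $n$ is then an equilibrium and $h\equiv0$, contrary to $w>0$. Hence $n_1$ has constant sign.

By (5), $v_j(1)=\pm Mv_j(0)$. The three signs have product one, and the first is positive. Thus $\zeta=\sqrt{\lambda_2}\,n_2+i\sqrt{\lambda_3}\,n_3$ satisfies
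$$
|\zeta|^2=w,\qquad \dot\zeta=-i\,\frac{n_1\sin\alpha}{\sqrt\Delta}\,\zeta,\qquad \zeta(1)=\pm\zeta(0).
$$
Using the Cauchy–Schwarz inequality and (6), one obtains
$$
\pi\le\frac{\sin\alpha}{\sqrt\Delta}\int_0^1|n_1|\,dt\le\sin\alpha\sqrt{\frac w\Delta}\le\frac{\sin\alpha}{\sqrt a}\le\sqrt{2\tan\alpha}<\sqrt{2\pi},
$$
which is false. The four cases are exhaustive. ∎

### B. Convergence

**Theorem 2.** Suppose that there are a smooth function $f:[0,1]\to(0,\infty)$ and constants $\kappa\ge0$, $c_0>0$ such that, for all $\|x\|\le1$,
$$
\|f(\|x\|^2)x-\varphi(x)\|\le\kappa\|\varphi(x)\|,\qquad x^\top\Gamma_c^\top\varphi(x)\ge c_0\|x\|^2,\qquad 2m(G)\ge\kappa\|G\|. \tag{8}
$$
Then the following hold for all $\gamma,k_\sigma>0$, every motion, and every $r(0)<1$.

1. If $\mathcal Q=0$, then $r(t)\le r(0)$ and $r(t)\to0$ exponentially.
2. If ${\rm Tr}\{\mathcal Q^2\}\le\sigma^2$ and $\mathcal Q^2\succeq\rho\sigma^2\mathbf I_3$ at all times, with $\sigma,\rho>0$, then
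$$
\frac1T\int_0^T\mathbb E[r]\,dt\le K\Big(\sigma^2+\frac1T\ln\frac e{1-r(0)}\Big)\qquad\text{for all }T>0.
$$
The constant $K$ depends only on $\varphi$, $\Gamma_c$, $k_\sigma$, and $\rho$.

*Proof.* Apply Lemma 1 to $\hat W\succeq0$ with $U=\frac\gamma2\psi_2\varphi\varphi^\top$. Define $F$ by $F(0)=0$ and $F'(r)=2\psi_1f(4r(1-r))$. Write $f\boldsymbol\Upsilon=\varphi+(f\boldsymbol\Upsilon-\varphi)$ and use $\|\hat W\|\le{\rm Tr}\{\hat W\}$. By (8), the contribution of $C$ to the drift of $F(r)$ is
$$
-\psi_1f\,\boldsymbol\Upsilon^\top\Gamma_c^\top\varphi-\tfrac{\psi_2}2f\,\boldsymbol\Upsilon^\top G\hat W\varphi\le-c_1\|\boldsymbol\Upsilon\|^2-\Pi/\gamma, \tag{9}
$$
where $c_1=\frac12c_0\min f$. The remaining drift terms are at most $K\sigma^2$. Lemma 1 holds pathwise, so
$$
\mathbb E[F(r(T))]+c_1\int_0^T\mathbb E\|\boldsymbol\Upsilon\|^2dt\le F(r(0))+K\sigma^2T, \tag{10}
$$
with $\sigma=0$ in the noise-free case. Also, (1) and (8) give
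$$
\int_0^T{\rm Tr}\{\hat W\}dt\le\frac K{k_\sigma}\int_0^T\|\boldsymbol\Upsilon\|^2dt,\qquad
\boldsymbol\Upsilon^\top C\ge\big(c_0-K{\rm Tr}\{\hat W\}\big)\|\boldsymbol\Upsilon\|^2. \tag{11}
$$

If $\mathcal Q=0$, then (10) gives $r(t)\le r(0)$ and $\boldsymbol\Upsilon\in L^2$. Thus $U$ is integrable and $\hat W\to0$. By (2) and (11), eventually $\dot r\le-c_0r(1-r)$. This proves the first assertion.

For the second, put $z=1-r$, $s=u^\top\mathcal Q^2u\in[\rho\sigma^2,\sigma^2]$, and $\chi=\sigma^2/(2c_0)$. By (2) and (11), the drift of $\ln(z+\chi)$ is at least
$$
r\left(\frac{2c_0z+s/4}{z+\chi}-\frac{zs}{2(z+\chi)^2}\right)-K{\rm Tr}\{\hat W\}-\frac{\sigma^2}4 .
$$
Since $s/(2(z+\chi))\le c_0$ and $s/4\ge\rho c_0\chi/2$, the bracket is at least $\rho c_0/2$. The increase of $\ln(z+\chi)$ over $[0,T]$ is at most $-\ln(1-r(0))$. Integrating, taking expectations, and applying (10) and (11) proves the bound. ∎

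### C. Loss of Convergence

Near a half-turn, prescribe the axis $u(t)$ and consider only the equations for $\theta$ and $\hat W$. Substitute
$$
\theta=\pi-\delta y,\qquad W=\tfrac34\hat W,\qquad \delta^{-2}=\tfrac{9e}{16}\gamma .
$$
At $r=1$ one has $\psi_1=e$ and $\psi_2=3e/2$. Hence, as $\gamma\to\infty$ with $\nu$ fixed, these equations converge in $C^1$ on compact sets to
$$
\dot y=y\,u^\top(\Gamma_c^\top+GW)u,\qquad \dot W=y^2uu^\top-\nu W. \tag{12}
$$

**Lemma 2.** Let $\operatorname{sym}(\Gamma_c)\succ0$, $m(G)<0$, and $\nu>0$. There is a piecewise constant, eventually periodic unit vector $u(t)$ with the following property. Some solution of (12) with $y(0)>0$ and $W(0)=0$ converges to a periodic solution that has $y>0$ and all Floquet multipliers inside the unit circle.

The proof is in the Appendix. To pass from a prescribed axis to an open-loop motion, we use stabilization by rapid rotation, an idea due to [16], [17].

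**Theorem 3.** Let $\operatorname{sym}(\Gamma_c)\succ0$, $m(G)<0$, and $\mathcal Q=0$. Fix $\nu>0$. For every sufficiently large $\gamma$, with $k_\sigma=\nu/\gamma$, there are an eventually periodic motion and a nonempty open set of initial estimates from which (1) converges to an exponentially stable periodic orbit. On this orbit,
$$
0<\pi-\theta\le K\gamma^{-1/2}.
$$

*Proof.* Replace the jumps of the axis in Lemma 2 by short smooth arcs, and call the result $u_d(t)$. This changes the finite-time flow maps arbitrarily little in $C^1$. The stable periodic solution therefore persists, and the initial transient still ends in its basin. The same holds when (12) is replaced by the exact equations for $(\theta,\hat W)$ with small $\delta$. Let $P$ be the period.

Along the periodic solution, choose
$$
\Omega=(\dot u_d-Y)\times u_d+\omega u_d, \tag{13}
$$
regarded as a fixed function of time. By (3), $(u_d,\theta,\hat W)$ solves the full error dynamics for every constant $\omega$.

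Linearize about this solution. Let $\xi\in\mathbb R^2$ be the axis variation in a periodic orthonormal frame of $u_d^\perp$, and let $\zeta$ be the variation of $(\theta,\hat W)$. Then
$$
\dot\xi=(\omega E+A_{11})\xi+A_{12}\zeta,\qquad \dot\zeta=A_{21}\xi+A_{22}\zeta .
$$
Here $E$ is a quarter-turn, and the periodic matrices $A_{ij}$ do not depend on $\omega$. The block $A_{22}$ is the stable linearization with prescribed axis. Also, ${\rm Tr}\{A_{11}\}=\operatorname{div}Y$, the divergence on the unit sphere at fixed $\theta$ and $\hat W$.

Substitute $\xi=e^{\omega tE}\xi'$ and let $\omega\to\infty$ through multiples of $2\pi/P$. The coefficients remain bounded. By the Riemann–Lebesgue lemma, the off-diagonal blocks converge weakly to zero, and the first block converges weakly to the part of $A_{11}$ that commutes with $E$. The monodromy matrices therefore converge. The limiting multipliers are those of $A_{22}$, together with two of modulus $\exp(\frac12\int_0^P\operatorname{div}Y\,dt)$.

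It remains to make this integral negative. Let $Y_1$ and $Y_2$ be the two terms of $Y$ in (3). Since $\varphi$ is odd, replacing $u_d$ by $-u_d$ leaves $(\theta,\hat W)$ and $\operatorname{div}Y_2$ unchanged and reverses $\operatorname{div}Y_1$. We may thus assume that $\int_0^P\operatorname{div}Y_1\,dt\le0$.

With $H=\Gamma_c^\top+GW$, one has
$$
\operatorname{div}Y_2=-\tfrac14\delta^2y^2\big({\rm Tr}\{H\}-3u_d^\top Hu_d\big)+O(\delta^4).
$$
By (12), $\int_0^Py^2u_d^\top Hu_d\,dt=\int_0^Py\dot y\,dt+o(1)=o(1)$. Moreover, $\operatorname{sym}(G)\succ0$ and $W\succeq0$ give ${\rm Tr}\{H\}\ge{\rm Tr}\{\Gamma_c\}>0$. Hence $\int_0^P\operatorname{div}Y_2\,dt<0$ for small $\delta$. For a large fixed $\omega$, the periodic orbit of the full system is exponentially stable.

Finally, use (13) along the transient solution with $\hat W(0)=0$ until that solution has entered the open basin of the orbit. Use the periodic motion afterward. By continuous dependence, all nearby initial estimates enter the basin under the same motion. ∎

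### D. The Margin

**Corollary 1.** Let $\varphi$ be radial and $\operatorname{sym}(\Gamma_c)\succ0$. The filter (1) is almost globally convergent for all motions and all $\gamma,k_\sigma>0$ if and only if $m(\Gamma_c^{-1})\ge0$. For the rotated gain with $0\le\alpha<\pi/2$, this holds if and only if $\alpha\le\alpha_\star$.

*Proof.* If $m(G)\ge0$, then (8) holds with $\kappa=0$, and Theorem 2 applies. If $m(G)<0$, Theorem 3 applies. Theorem 1 gives the last assertion. ∎

**Corollary 2.** Consider the componentwise hyperbolic tangent and the rotated gain.

1. For $\alpha\le36^\circ$, the conclusions of Theorem 2 hold.
2. For $\alpha_\star<\alpha<\pi/2$, the conclusion of Theorem 3 holds.
3. For $\alpha<\alpha_\star$, there is $\eta>0$, independent of $\gamma$, $k_\sigma$, and the motion, such that every noise-free solution with $r(0)<1$ and $\limsup_{t\to\infty}\|\boldsymbol\Upsilon\|<\eta$ has $r\to0$.

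Thus, for the activation of [1] as well, $\alpha_\star$ is the exact threshold for attractors arbitrarily close to the half-turns.

*Proof.* For $0<|x_i|\le1$, the ratio $x_i/\tanh x_i$ lies in $[1,\coth1]$. The first condition of (8) therefore holds with $f=2/(1+\coth1)$ and $\kappa=e^{-2}$. The second holds whenever $\cos\alpha>e^{-2}$.

For the third, put $l=\sin\alpha/\sin\alpha_\star$. In coordinates adapted to the axis,
$$
M_\alpha=lM_{\alpha_\star}+\operatorname{diag}(d,d,1-l),\qquad d=\sin(\alpha_\star-\alpha)/\sin\alpha_\star .
$$
For $\alpha\le36^\circ$, one has $l<2/3$ and $d>1/2$. Superadditivity, Theorem 1, and (4) give $2m(M_\alpha)>1/7>e^{-2}$. This proves the first assertion. The second follows from Theorems 1 and 3.

If $\alpha<\alpha_\star$, then (8) holds on a ball $\|x\|\le\eta$ with $f=1$ and $\kappa=2m(G)/\|G\|>0$. Thus (9) holds after some time $t_0$. Since $\int_{t_0}^T\Pi\,dt\ge-\int_0^{t_0}\Pi\,dt$, one obtains $\boldsymbol\Upsilon\in L^2$. As before, $\hat W\to0$ and eventually $\dot r\le-c_0r(1-r)$. The invariant set $r=1$ is not reached in finite time, so $r\to0$. ∎

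## V. Illustrative Results

The following examples are in closed form and do not rely on simulation.

*A stalled estimate.* Take $\varphi(x)=x$ and a rotated gain about $\mathbf e_3$. Set $\theta=\pi/2$ and $u=[\cos\varpi t,-\sin\varpi t,0]^\top$, where $\varpi=\frac\nu2\cot\frac\alpha2$. The periodic solution of the weight equation satisfies
$$
u^\top M_\alpha\hat Wu=\frac{\psi_2}{2k_\sigma}\int_0^\infty\nu e^{-\nu s}\cos(\alpha+\varpi s)\cos(\varpi s)\,ds=\frac{\psi_2}{8k_\sigma}(3\cos\alpha-1).
$$
For $c=2$, $\cos\alpha=1/4$, and $k_\sigma=25\sqrt e/768\approx0.054$, the learned term cancels the fixed term in $\dot\theta$. Started from these weights and driven by the motion (13), the filter holds a $90^\circ$ error forever. Without learning, it converges under the same motion.

*Adaptive regulation.* Consider $\dot x=A(t)x+Gv$ in $\mathbb R^3$ with $A(t)$ unknown and bounded. Apply $v=-Lx$, where $\dot L=xx^\top$ and $L(0)=0$. Lemma 1 with $\nu=0$ gives
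$$
\|x(t)\|^2\le\|x(0)\|^2+2\sup\|A\|\,{\rm Tr}\{L\}-2m(G)\,{\rm Tr}\{L\}^2 .
$$
If $m(G)>0$, then $L$, $x$, and $\dot x$ are bounded and $x\in L^2$, so $x\to0$. By Theorem 1, this covers every rotation below $\alpha_\star$. For this full-state problem, the real-spectrum condition of [11] is therefore not necessary.

## VI. Conclusion

For the three-neuron filter with a radial activation, learning reduces the guaranteed phase margin from $90^\circ$ to exactly $\alpha_\star\approx63.76^\circ$. Beyond this angle, fast adaptation and a suitable motion can hold an open set of estimates near a half-turn. For the componentwise hyperbolic tangent, the threshold for that mechanism is the same, but the global margin has only been located between $36^\circ$ and $\alpha_\star$. Wider networks, nonscalar adaptation gains, sampling, and vector measurement noise are not covered.

## Appendix: Proof of Lemma 2

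Multiply $y$ and $W$ by $\epsilon>0$ and divide time by $\epsilon$. Then (12) becomes
$$
\dot y=y\,u^\top(\epsilon\Gamma_c^\top+GW)u,\qquad \dot W=y^2uu^\top-\epsilon\nu W. \tag{14}
$$
It suffices to treat one small $\epsilon$. For unit vectors $u_i$, write $a_i=u_i^\top Gu_i>0$ and $b_i=u_i^\top\Gamma_cu_i>0$.

**Step 1: a burst for $\epsilon=0$.** Paths whose derivative takes finitely many successive values $u_iu_i^\top$ are dense in $\mathcal S$, as one sees by diagonalizing increments. Choose such a path for which $j(s)=\int_0^s{\rm Tr}\{GS\,dS\}$ takes a negative value. By inserting short segments, make consecutive directions so close that
$$
\kappa_i=(u_{i+1}^\top Gu_i)(u_i^\top u_{i+1})>0 .
$$

The function $j$ is piecewise quadratic and is positive on the first segment, except at $s=0$. Its values at the later vertices and its discriminants on the later segments are nonzero analytic functions of the directions and lengths. For the discriminant, take $u_1=\dots=u_{i-1}\perp u_i$. After a small perturbation, the first positive zero of $j$ is therefore simple and interior to a segment $N\ge2$. Discard the subsequent segments.

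For $\epsilon=0$, (14) is solved by $W=S(s(t))$ with $\dot s=y^2=2j(s)$. Let $0=t_1<\dots<t_{N-1}$ be the times at which this solution passes the vertices. Fix the schedule
$$
u=u_1\ \text{ for }t<0,\qquad u=u_i\ \text{ on }[t_{i-1},t_i),\qquad u=u_N\ \text{ for }t\ge t_{N-1}.
$$
On segment $i$, the quantity $g=u_i^\top GWu_i$ satisfies $\dot y=gy$ and $\dot g=a_iy^2$. Thus $g^2-a_iy^2$ is constant there.

Call a solution *captured* if it exists up to $t_{N-1}$ and $g<-\sqrt{a_N}\,y$ at the start of the last segment. It then exists forever, with $y\to0$ and $g\uparrow-d$, where $d=(g^2-a_Ny^2)^{1/2}>0$. The solution above is captured because the zero of $j$ is simple.

**Step 2: an interior maximum of $d$.** Keep the schedule fixed, and consider the solutions with $W(0)=s\,u_1u_1^\top$ and $y(0)^2=a_1s^2$, for $s>0$. The captured values of $s$ form a nonempty open set.

The captured solutions in this family are uniformly bounded on $[0,t_{N-1}]$. Otherwise, take the first $i$ for which $W(t_i)$ is unbounded. Along a sequence with $s'\to\infty$, one has
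$$
W(t_i)=s'u_iu_i^\top+O(1),\qquad y(t_i)^2=a_is'^2+O(s').
$$
The next segment starts with $g=\kappa_is'+O(1)$. There $z=\min\{g,\sqrt{a_{i+1}}\,y\}$ obeys $\dot z\ge z^2$ and blows up in time $O(1/s')$. This contradicts capture.

Each component of the captured set is thus a bounded interval. At either end, the limiting solution exists up to $t_{N-1}$ and is not captured, so $d\to0$. Choose a compact subinterval on which the maximum of $d$ exceeds both endpoint values.

Choose $y_0>0$ smaller than all corresponding values $y(0)$. These solutions cross $y=y_0$ at times $\phi<0$, with
$$
W=W_0=a_1^{-1/2}y_0\,u_1u_1^\top .
$$
The crossing times parametrize the subinterval by a compact interval $I$. Let $\mathcal B$ be a small closed ball of symmetric matrices about $W_0$. For $(\phi,X)\in I\times\mathcal B$, the solution with $y(\phi)=y_0$ and $W(\phi)=X$ is captured, and $d(\phi,X)\ge2\mu$ for some $\mu>0$.

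**Step 3: the return for $\epsilon>0$.** Modify the schedule by switching back to $u_1$ at $t_\epsilon=\epsilon^{-3/2}$. All estimates below are uniform on $I\times\mathcal B$. The symbol $\partial$ denotes differentiation in $(\phi,X)$, and *negligible* means $O(\epsilon^k)$ for every $k$.

On $[t_{N-1},t_\epsilon]$, the variables $\ell=\ln y$ and $Z=e^{\epsilon\nu t}W$ satisfy
$$
\dot\ell=\epsilon b_N+e^{-\epsilon\nu t}u_N^\top GZu_N,\qquad \dot Z=e^{\epsilon\nu t+2\ell}u_Nu_N^\top .
$$
As long as $u_N^\top GZu_N\le-\mu$,
$$
\epsilon\nu t+2\ell\le K+K\epsilon t-\mu\min\{t,1/(\epsilon\nu)\}.
$$
Since $\epsilon\le t^{-2/3}$ on this interval, $\|\dot Z\|\le K\exp(-t^{2/3}/K)$.

Use continuous dependence up to a large fixed time, and this integrable bound afterward. It follows that $u_N^\top GZu_N\le-\mu$ persists for small $\epsilon$, and that $Z$ converges uniformly to the weight for $\epsilon=0$. Consequently,
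$$
\epsilon\nu\,\ell(t_\epsilon)\to-d(\phi,X). \tag{15}
$$
The variational equations give $|\partial\dot\ell|\le K\|\partial Z\|$ and $\|\partial\dot Z\|\le Ke^{-t^{2/3}/K}|\partial\ell|$. By Grönwall's inequality, $\partial Z=O(1)$ and $\partial\ell=O(1+t)$. Hence $y(t_\epsilon)$, $W(t_\epsilon)$, and their derivatives $\partial$ are negligible.

For $t\ge t_\epsilon$, put $g=u_1^\top GWu_1$. Then
$$
\dot\ell=\epsilon b_1+g,\qquad \dot g=a_1y^2-\epsilon\nu g .
$$
Thus $g\ge-|g(t_\epsilon)|$ and $\dot\ell\ge\epsilon b_1/2$. The solution returns to $y=y_0$ at a time $\Theta(\phi,X)$, with a weight $\Xi(\phi,X)$.

With $\ell$ as the independent variable,
$$
\frac{dg}{d\ell}=\frac{a_1e^{2\ell}-\epsilon\nu g}{\epsilon b_1+g}.
$$
The right side is negligible initially and is decreasing in $g$. Therefore $\partial g$ at fixed $\ell$ remains negligible. The formula $\Theta=t_\epsilon+\int d\ell/(\epsilon b_1+g)$ then gives $\partial\Theta=O(\epsilon^{-5/2})$. The matrix $W-a_1^{-1}g\,u_1u_1^\top$ decays at the constant rate $\epsilon\nu$ from negligible data. Hence $\partial\Xi$ is negligible.

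Next, use the identity
$$
\frac d{d\ell}\big(g^2+2\epsilon b_1g-a_1y^2\big)=-2\epsilon\nu g .
$$
The range of $\ell$ has length $O(1/\epsilon)$, and the negative part of $g$ is negligible. The identity first gives $|g|\le\sqrt{a_1}\,y$ up to a negligible term. It then gives $g^2=a_1y^2+O(\epsilon)$. In particular, $\Xi\to W_0$.

Also, $g=o(\epsilon)$ while $y\le\epsilon^2$, and the remaining passage takes time $O(\epsilon^{-1}\ln\epsilon^{-1})$. Together with (15), this yields
$$
\epsilon^2\Theta(\phi,X)\to d(\phi,X)/(\nu b_1). \tag{16}
$$

**Step 4: closing the cycle.** For small $\epsilon$, the map $\Xi(\phi,\cdot)$ is a contraction of $\mathcal B$. Its fixed point $X(\phi)$ tends to $W_0$ and has a negligible derivative. By (16) and Step 2, $\Theta(\phi,X(\phi))$ has an interior maximum at some $\phi_*\in I$.

Put $P=\Theta(\phi_*,X(\phi_*))-\phi_*$, and repeat the schedule on $[0,P)$ periodically. The Poincaré map on the transversal section $y=y_0$ is
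$$
(\phi,X)\mapsto\big(\Theta(\phi,X)-P,\ \Xi(\phi,X)\big).
$$
It fixes $(\phi_*,X(\phi_*))$. At this point $\Theta_\phi=-\Theta_XX'$ is negligible, as are $\Xi_\phi$ and $\Xi_X$, while $\Theta_X=O(\epsilon^{-5/2})$. The square of the Jacobian is therefore negligible. All Floquet multipliers lie inside the unit circle.

Finally, start with $W=0$, $y=e^{-1/\epsilon}$, and $u=u_1$. By the estimates of Step 3, this solution reaches $y=y_0$ with $W\in\mathcal B$. Time each successive burst so that the preceding crossing has phase $\phi_*$. The weights at the crossings are then iterates of $\Xi(\phi_*,\cdot)$ and converge to $X(\phi_*)$. After finitely many bursts, the solution lies in the basin of the periodic solution, and the periodic schedule can be used from then on. ∎
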